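\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\enom}{e_{\mathrm{nom}}}
\newcommand{\eadv}{e_{\mathrm{adv}}}
\newcommand{\oprocend}{\hfill$\square$}

\begin{document}

\title{\bf The Exact Price of Adversarial Robustness via Abstaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classifiers that may abstain and whose inputs are perturbed by a worst-case adversary. Enlarging the abstain region of a binary classifier is known to raise its nominal error and lower its adversarial error. We determine the optimal tradeoff between the two errors for any distribution, dimension, and number of classes, with the decision boundaries either fixed or free. When an adversarial error costs at least as much as a nominal one, we show that thresholding the solution of a single convex program is optimal among all randomized classifiers, and that a single attack certifies optimality at every threshold. The condition on the costs is sharp: once it fails, randomization can help, and the best deterministic classifier is NP-hard to find for three classes in the plane. We also determine the largest factor that can be gained by tuning the boundaries together with the abstain region, and we solve the Gaussian case in closed form.
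\end{abstract}

\section{Introduction}

A classifier that is accurate on clean data can often be misled by a small, deliberate change of its input \cite{szegedy}. When its decisions steer a vehicle or select a treatment, a natural safeguard is to let it decline to answer. The safeguard has a price, since an input that is refused when it comes from an attacker is also refused when it is genuine.

Al Makdah, Katewa, and Pasqualetti \cite{source} described this price with two metrics. The nominal error counts wrong answers and abstentions on clean inputs, and the adversarial error counts wrong answers on perturbed inputs. Their main result \cite[Theorem III.1]{source} concerns two classes, fixed decision boundaries, and fixed perturbed densities. It states that enlarging the abstain region raises the first error and lowers the second. It compares only nested regions, and it does not say how small the two errors can be together. The same paper gives necessary conditions for an optimal region on the real line, and asks whether the tradeoff improves when the boundaries are tuned as well.

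Here we compute the optimal tradeoff itself, against an adversary that knows the classifier. We associate with the data a score $p(x,y)$, which we call the robust posterior. If $Q_p$ is its quantile function, then every classifier satisfies
\begin{align*}
\eadv\;\geq\;\int_{\enom}^{1}\Big(\frac{1}{Q_p(s)}-1\Big)ds .
\end{align*}
For each $t\geq 1/2$, equality holds for the classifier that answers $y$ when $p(x,y)>t$ and abstains if there is no such label.

\textbf{Contributions.}
Our contributions are threefold. First, we prove the above inequality and its optimality for any number of classes, with no regularity assumption on the distribution (Theorem \ref{thm:main}). Second, we construct globally optimal abstain regions for any fixed boundaries in any dimension (Theorem \ref{thm:fixed}). We answer the question in \cite{source} by showing that moving away from the Bayes boundaries can reduce $(1-t)\enom+t\eadv$ by a factor arbitrarily close to $2-t$, and by no more (Theorem \ref{thm:gain}). Third, we treat the remaining range $t<1/2$. There we give a minimax formula, and we show that both the optimality of deterministic classifiers and their tractability end exactly at $t=1/2$ (Theorems \ref{thm:minimax} and \ref{thm:sharp}).

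\textbf{Related work.}
Without an adversary, the optimal rule thresholds the posterior \cite{chow}. Robust classifiers that abstain are designed and analyzed in \cite{laidlaw,balcan}. The closest general results that we know are those of Tram\`er \cite{tramer}, who relates abstaining at radius $\varepsilon$ to classifying at radius $\varepsilon/2$, and of Chen et al.\ \cite{chen}, who also charge for rejecting small perturbations. Both bound the probability of a union of error events, which does not determine the tradeoff between the two errors.

Without abstaining, the optimal adversarial error for two classes is given by optimal transport \cite{bhagoji19,pydi}, and minimax theorems are available \cite{pydi,frank}. With more classes, pairwise constraints give only a bound \cite{dai}, and the exact value requires hypergraphs or multimarginal transport \cite{dai,trillos}. Randomization can then help \cite{gnecco,zhang}, and the deterministic problem is an NP-hard vertex cover problem (see \cite{yang}). We show that these obstacles disappear when the classifier may abstain and $t\geq1/2$.

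We borrow three ideas. For two classes and finite support, our convex program is the one used by Bhagoji et al.\ \cite{bhagoji21} to bound the adversarial cross-entropy. Lemma \ref{lem:dec} is a version of the construction of Huber and Strassen \cite{huber} and of the density decomposition of Chan \cite{chan}, and we do not claim it as new. Our use of symmetry adapts the doubling argument of Nemhauser and Trotter \cite{nt}. To our knowledge, the resulting optimal tradeoff, the factor $2-t$, and the transition at $t=1/2$ are new.

\textbf{Paper's organization.}
Section \ref{sec:setup} fixes the model and the tools. Section \ref{sec:tradeoff} derives the optimal tradeoff, designs the abstain region, and ends with an example. Section \ref{sec:low} deals with $t<1/2$, and Section \ref{sec:conclusion} lists open questions.

\section{Problem setup and preliminary notions}\label{sec:setup}

An observation $x\in\real^d$ and its label $y\in\{1,\dots,m\}$, $m\geq2$, form a pair $z=(x,y)$ with a known Borel distribution $\mu$ on $\mc Z=\real^d\times\{1,\dots,m\}$. The symbols $\Prob$ and $\E$ refer to $\mu$. A \emph{classifier} is a Borel map $q:\real^d\to[0,1]^m$ with $\sum_kq_k\leq1$. On input $x$ it answers $k$ with probability $q_k(x)$, and it abstains with the remaining probability. It is \emph{deterministic} if each $q_k$ takes values in $\{0,1\}$. The probability of a wrong answer is $\ell_q(x,y)=\sum_{k\neq y}q_k(x)$.

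Perturbations lie in a compact set $\Delta\subset\real^d$ with $0\in\Delta=-\Delta$, such as a norm ball. An \emph{attack} is the distribution $\tilde\mu$ of $(x+\delta,y)$, where the random vector $\delta\in\Delta$ may depend on $(x,y)$. We write $\mc A$ for the set of attacks.

\begin{definition}{\bf\emph{(Nominal and adversarial errors)}}
For a classifier $q$ and an attack $\tilde\mu$, let
\begin{align*}
\enom(q)=1-\E[q_y(x)],\quad \eadv(q,\tilde\mu)=\int\ell_q\,d\tilde\mu ,
\end{align*}
and let $\eadv(q)=\sup_{\tilde\mu\in\mc A}\eadv(q,\tilde\mu)$.\oprocend
\end{definition}

For $m=2$ and deterministic $q$, the displayed quantities are the metrics of \cite{source}. By measurable selection \cite[Propositions 7.47 and 7.50]{bs},
\begin{align}\label{eq:sup}
\eadv(q)=\E\Big[\sup_{\delta\in\Delta}\ell_q(x+\delta,y)\Big],
\end{align}
where the integrand is universally measurable. We study the optimal tradeoff and, for $t\in(0,1)$, its weighted form:
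\begin{align*}
\eadv^*(\zeta)&=\inf\{\eadv(q):\enom(q)\leq\zeta\},\\
J_t(q)&=(1-t)\enom(q)+t\,\eadv(q),\\
V(t)&=\inf\nolimits_qJ_t(q).
\end{align*}

\begin{definition}{\bf\emph{(Tradeoff curve of a score)}}
Let $p:\mc Z\to[0,1]$ be Borel, with $1/p$ integrable on $\{p>0\}$, and let $Q_p(s)=\inf\{t:\Prob[p\leq t]\geq s\}$. For $\Prob[p=0]\leq\zeta\leq1$, set
\begin{align*}
\Psi_p(\zeta)=\int_\zeta^1\Big(\frac1{Q_p(s)}-1\Big)ds .
\end{align*}
A \emph{threshold function of level $\zeta$} is a function $\varphi=\1_{(t,1]}+\theta\1_{\{t\}}$, with $t,\theta\in[0,1]$, such that $\varphi(0)=0$ and $\E[\varphi(p)]=1-\zeta$.\oprocend
\end{definition}

Such a function exists: take $t=\theta=0$ if $\zeta=\Prob[p=0]$, and $t=Q_p(\zeta)$ with a suitable $\theta$ otherwise. Let $c:\mc Z\to[0,1]$ have mean $1-\zeta$ and vanish a.e.\ on $\{p=0\}$. With the convention $\infty\cdot0=0$, we have
\begin{align}\label{eq:np}
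\Psi_p(\zeta)=\E[(1/p-1)\varphi(p)]\leq\E[(1/p-1)c].
\end{align}
The equality holds because $Q_p$ maps the uniform law to the law of $p$. The inequality is the Neyman--Pearson argument. For $t>0$ the difference of the two sides is the mean of $(1/p-1/t)(c-\varphi(p))\geq0$, and for $t=0$ we have $c=\varphi(p)$ a.e.

\begin{definition}{\bf\emph{(Conflicts and covers)}}
The points $z=(x,y)$ and $z'=(x',y')$ are \emph{in conflict} if $y\neq y'$ and $x'-x\in\Delta$. The set $\mc E$ of such pairs $(z,z')$ is closed and symmetric. A \emph{cover} is a pair $(C,T)$ of Borel subsets of $\mc Z$ such that $(z,z')\in\mc E$ and $z'\in C$ imply $z\in T$.\oprocend
\end{definition}

Answering correctly on $C$ exposes to attack all points in conflict with $C$, and a cover collects these points in $T$. Covers are closed under componentwise countable unions and intersections.

We use Strassen's theorem \cite[Theorem 11]{strassen} in the following form. Given probability measures $P,P'$ on a Polish space and a closed relation on that space, some coupling of $P$ and $P'$ gives the relation mass at least $\inf\{P(T)+1-P'(C)\}$, where the infimum is over the covers of the relation.

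\begin{lemma}{\bf\emph{(Nested covers and a matching)}}\label{lem:dec}
Let $\nu$ be a finite Borel measure on $\mc Z$. There are Borel functions $u,v:\mc Z\to[0,\infty]$ with $\int u\,d\nu\leq1$, and a measure $\pi$ on $\mc E$ with marginals $\pi_1,\pi_2$, such that
\begin{itemize}
\item[(a)] $v(z)\leq u(z')$ for every $(z,z')\in\mc E$;
\item[(b)] $\mu(v<\lambda)=\int_{\{u<\lambda\}}u\,d\nu$ for every $\lambda>0$;
\item[(c)] $\pi_1\leq\mu$ and $d\pi_2=u\,d\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\lambda>0$ let $K_\lambda(C,T)=\mu(T)+\lambda\nu(\mc Z\setminus C)$, and let $M(\lambda)$ be its infimum over covers. The function $M$ is concave and nondecreasing, and $0\leq M(\lambda)\leq\min\{1,\lambda\nu(\mc Z)\}$. The cost $K_\lambda$ is continuous along monotone sequences of covers.

\emph{Step 1: the infimum is attained.}
For covers $A,B$ we have $K_\lambda(A\cup B)+K_\lambda(A\cap B)=K_\lambda(A)+K_\lambda(B)$. Hence the excess $K_\lambda-M(\lambda)$ is subadditive under unions. If $A_n$ has excess at most $2^{-n}$, then $\bigcup_{j\geq n}A_j$ has excess at most $2^{1-n}$, and $\bigcap_n\bigcup_{j\geq n}A_j$ is optimal.

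\emph{Step 2: optimal covers can be nested.}
Choose an optimal $A_\lambda=(C_\lambda,T_\lambda)$ for each rational $\lambda>0$. For $\kappa<\lambda$,
\begin{multline*}
K_\kappa(A_\kappa\cap A_\lambda)+K_\lambda(A_\kappa\cup A_\lambda)\\
=M(\kappa)+M(\lambda)-(\lambda-\kappa)\nu(C_\kappa\setminus C_\lambda).
\end{multline*}
The first term is at least $M(\kappa)$, so $A_\kappa\cup A_\lambda$ is optimal for $\lambda$. By induction and continuity, so is $\bigcup_{\kappa\leq\lambda}A_\kappa$. We may therefore assume that $A_\lambda$ increases with $\lambda$. With $\inf\varnothing=\infty$, put
\begin{align*}
u(z)=\inf\{\lambda:z\in C_\lambda\},\quad v(z)=\inf\{\lambda:z\in T_\lambda\}.
\end{align*}
Then (a) holds. For real $\lambda>0$, the cover $(\{u<\lambda\},\{v<\lambda\})$ is the union of the $A_\kappa$ with $\kappa<\lambda$. Its cost is $\lim_{\kappa\uparrow\lambda}M(\kappa)\leq M(\lambda)$, so it is optimal:
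\begin{align}\label{eq:M}
M(\lambda)=\mu(v<\lambda)+\lambda\nu(u\geq\lambda).
\end{align}

\emph{Step 3: proof of (b).}
The optimality of this cover makes $\nu(u\geq\lambda)$ a supergradient of $M$ at $\lambda$. Since $M(0^+)=0$,
\begin{align*}
M(\lambda)=\int_0^\lambda\nu(u\geq s)\,ds=\int\min\{u,\lambda\}\,d\nu .
\end{align*}
Comparing with \eqref{eq:M} gives (b), and letting $\lambda\to\infty$ gives $\int u\,d\nu\leq1$.

\emph{Step 4: proof of (c).}
Fix a cover $(C,T)$ and $h>0$. For $j\geq1$ let $C^j=\{u<jh\}$ and $T^j=\{v<jh\}$. At $\lambda=jh$, compare the optimal cover $(C^j,T^j)$ with its union with $(C\cap C^{j+1},T\cap T^{j+1})$. This gives
\begin{align*}
\mu\big(T\cap(T^{j+1}\setminus T^j)\big)\geq jh\,\nu\big(C\cap(C^{j+1}\setminus C^j)\big).
\end{align*}
Summing over $j$ yields $\mu(T)\geq\int_C(u-h)\,d\nu$, because $u$ is finite $\nu$-a.e. Hence
\begin{align}\label{eq:hall}
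\mu(T)\geq\int_Cu\,d\nu\quad\text{for every cover }(C,T).
\end{align}
Complete $u\,d\nu$ to a probability measure $P'$ by placing the missing mass on a new isolated point that has no conflicts. By \eqref{eq:hall} and Strassen's theorem, some coupling of $\mu$ and $P'$ gives $\mc E$ mass at least $\int u\,d\nu$. Its restriction $\pi$ to $\mc E$ satisfies $\pi_1\leq\mu$ and $d\pi_2\leq u\,d\nu$. Its total mass forces equality in the latter.
\end{proof}

We record two consequences. By (b), the image of $\mu$ under $v$ and the image of $u\,d\nu$ under $u$ agree on $[0,\infty)$. Thus, for every Borel $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$,
\begin{align}\label{eq:push}
\int\varphi\Big(\frac1{1+v}\Big)d\mu=\int u\,\varphi\Big(\frac1{1+u}\Big)d\nu .
\end{align}
Next, let $\tilde\mu_\nu$ be the sum of $\mu-\pi_1$ and the image of $\pi$ under $((x,y),(x',y'))\mapsto(x',y)$. This is an attack, with $\delta=0$ on the first part and $\delta=x'-x$ on the second. On $\mc E$ we have $\ell_q(x',y)\geq q_{y'}(x')$, so (c) gives, for every classifier $q$,
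\begin{align}\label{eq:attack}
\eadv(q,\tilde\mu_\nu)\geq\int u(x,y)\,q_y(x)\,d\nu .
\end{align}

\section{Optimal tradeoff between nominal and adversarial errors}\label{sec:tradeoff}

We first let both the boundaries and the abstain region vary. A \emph{robust posterior} is a solution of the following convex program over Borel functions $p:\mc Z\to[0,1]$:
\begin{equation}\label{eq:program}
\begin{aligned}
\min_p\quad&\E[-\log p(x,y)]\\
\text{s.t.}\quad&p(z)+p(z')\leq1\ \text{ for all }(z,z')\in\mc E .
\end{aligned}
\end{equation}
Since $0\in\Delta$, at each $x$ a feasible $p$ exceeds $1/2$ for at most one label. Hence $q^t_k(x)=\1\{p(x,k)>t\}$ defines a deterministic classifier $q^t$ for every $t\geq1/2$.

\begin{theorem}{\bf\emph{(Exact nominal-adversarial tradeoff)}}\label{thm:main}
Program \eqref{eq:program} has a solution, which is unique up to $\mu$-null sets. There is an attack $\tilde\mu^*$ such that the following hold for any solution $p$.
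\begin{itemize}
\item[(i)] Every classifier $q$ satisfies
\begin{align*}
\eadv(q)\geq\eadv(q,\tilde\mu^*)\geq\Psi_p(\enom(q)).
\end{align*}
\item[(ii)] If $\Prob[p\leq1/2]\leq\zeta\leq1$, then $\eadv^*(\zeta)=\Psi_p(\zeta)$. The value is attained by $q_k(x)=\varphi(p(x,k))$ for a threshold function $\varphi$ of level $\zeta$.
\item[(iii)] For $t\in[1/2,1)$,
\begin{align*}
\enom(q^t)=\Prob[p\leq t],\quad\eadv(q^t)=\Prob[p<1-t],
\end{align*}
and every classifier $q$ satisfies
\begin{align}\label{eq:stab}
J_t(q)-J_t(q^t)\geq\E\Big[\Big|\frac tp-1\Big|\,|q_y(x)-q^t_y(x)|\Big].
\end{align}
In particular, $V(t)=J_t(q^t)$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:dec} with $\nu=\mu$, and set $\tilde\mu^*=\tilde\mu_\nu$. The lemma does not yet provide a classifier, because $\{u<\lambda\}$ may contain several labels at the same observation. We use the symmetry of $\mc E$ to exclude this for $\lambda\leq1$.

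\emph{Step 1: a feasible score.}
Write $C_\lambda=\{u<\lambda\}$, $T_\lambda=\{v<\lambda\}$, and $\alpha(\lambda)=\mu(C_\lambda\cap T_{1/\lambda})$. We claim that
\begin{align*}
(C_\lambda\setminus T_{1/\lambda},\;T_\lambda\setminus C_{1/\lambda})
\end{align*}
is a cover. Let $(z,z')\in\mc E$ with $z'\in C_\lambda\setminus T_{1/\lambda}$. Then $z\in T_\lambda$ by (a). Also $z\notin C_{1/\lambda}$, since otherwise (a) applied to $(z',z)$ would give $z'\in T_{1/\lambda}$. This proves the claim. Subtracting \eqref{eq:hall} for this cover from (b), we obtain
\begin{align*}
\alpha(1/\lambda)\leq\int_{C_\lambda\cap T_{1/\lambda}}u\,d\mu\leq\lambda\,\alpha(\lambda),
\end{align*}
and the last inequality is strict if $\alpha(\lambda)>0$. The same bound at $1/\lambda$ reads $\lambda\alpha(\lambda)\leq\alpha(1/\lambda)$. Therefore $\alpha(\lambda)=0$ for all $\lambda>0$.

Let $\mc N$ be the union of the null sets $C_\lambda\cap T_{1/\lambda}$ over rational $\lambda>0$. Define $p=1/(1+u)$ off $\mc N$ and $p=0$ on $\mc N$, and let $r=1/(1+v)$. Suppose that $p(z)+r(z)>1$. Then $z\notin\mc N$, and $u(z),v(z)$ are finite with $u(z)v(z)<1$. Some rational $\lambda$ then satisfies $u(z)<\lambda$ and $v(z)<1/\lambda$, which contradicts $z\notin\mc N$. Thus $p+r\leq1$ everywhere. By (a), $p(z')\leq r(z)\leq1-p(z)$ on $\mc E$, so $p$ is feasible.

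Taking $\varphi(s)=s$ in \eqref{eq:push} gives $\E[r]=\E[up]=1-\E[p]$. Hence $r=1-p$ a.e., and \eqref{eq:push} becomes
\begin{align}\label{eq:sym}
\E[\varphi(1-p)]=\E[(1/p-1)\varphi(p)].
\end{align}

\emph{Step 2: the score solves \eqref{eq:program}.}
Its objective is $\E[\log(1+u)]\leq\E[u]\leq1$. For any feasible $p'$, property (c) gives
\begin{align*}
\E[up']=\int p'(z')\,d\pi\leq\int(1-p'(z))\,d\pi\leq1-\E[p'].
\end{align*}
Thus $\E[p'/p]=\E[(1+u)p']\leq1$, and so $\E[\log(p'/p)]\leq\E[p'/p]-1\leq0$. Equality requires $p'=p$ a.e. This proves existence and uniqueness. From now on $p$ is any solution. It is feasible, and it satisfies \eqref{eq:sym} and $u=1/p-1$ a.e.

\emph{Step 3: the tradeoff.}
Claim (i) follows from \eqref{eq:attack} and from \eqref{eq:np} with $c(x,y)=q_y(x)$.

For (ii), choose a threshold function $\varphi$ of level $\zeta$ that vanishes on $[0,1/2]$. We can take $\1_{(1/2,1]}$ if $\zeta=\Prob[p\leq1/2]$, and otherwise the threshold $Q_p(\zeta)$ exceeds $1/2$. At most one of the numbers $q_k(x)=\varphi(p(x,k))$ is nonzero, so $q$ is a classifier, and $\enom(q)=\zeta$. For $k\neq y$ and $\delta\in\Delta$, feasibility gives $p(x+\delta,k)\leq1-p(x,y)$. The sum defining $\ell_q$ has at most one nonzero term, so
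\begin{align*}
\ell_q(x+\delta,y)\leq\varphi(1-p(x,y)).
\end{align*}
By \eqref{eq:sym} and \eqref{eq:np}, $\eadv(q)\leq\E[\varphi(1-p)]=\Psi_p(\zeta)$, and equality holds by (i). Since $\Psi_p$ is nonincreasing, (ii) follows.

The choice $\varphi=\1_{(t,1]}$ gives the two formulas in (iii). Finally, \eqref{eq:attack} and the identity $tu-(1-t)=t/p-1$ give
\begin{align*}
J_t(q)\geq1-t+\E[(t/p-1)\,q_y(x)]
\end{align*}
for every $q$, with equality for $q^t$ by \eqref{eq:sym}. Subtracting yields \eqref{eq:stab}, because $t/p-1$ and $q_y(x)-q_y^t(x)$ never have opposite signs.
\end{proof}

The curve $\Psi_p$ is convex, and it decreases strictly until it reaches zero. Theorem \ref{thm:main} therefore makes the conclusion of \cite{source} quantitative, and extends it to classifiers with unrelated boundaries and abstain regions. The optimal classifiers $q^t$ share one set of boundaries, and their abstain regions are nested. Nesting, a hypothesis in \cite{source}, is now a conclusion. For $\Delta=\{0\}$ we recover the tradeoff of Chow's rule \cite{chow} with thresholds $t\geq1/2$.

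\begin{corollary}{\bf\emph{(Abstaining versus halving the radius)}}\label{cor:half}
Let $\Delta$ be a closed norm ball of radius $\varepsilon$. Let $R$ be the infimum of the adversarial error at radius $\varepsilon/2$ over deterministic classifiers that never abstain. Then every classifier satisfies
\begin{align*}
\enom(q)+\eadv(q)\geq\frac m{m-1}\,R,
\end{align*}
and the constant is optimal for every $m$.
\end{corollary}

\begin{proof}
We round $p$ as in \cite{hochbaum}. Let $k$ maximize $\Prob[p=1/2,\,y=k]$. No two points of $I=\{p>1/2\}\cup\{p=1/2,\,y=k\}$ are in conflict. For a compact $I'\subset I$, the closed $\varepsilon/2$-neighborhoods of the classes of $I'$ are therefore disjoint. Labeling each by its class shows that $R\leq1-\mu(I')$. By inner regularity, and since $m\geq2$,
\begin{align*}
R&\leq\Prob[p<1/2]+\tfrac{m-1}m\Prob[p=1/2]\\
&\leq\tfrac{m-1}m\big(\Prob[p\leq1/2]+\Prob[p<1/2]\big).
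\end{align*}
The last bracket equals $2V(1/2)$ by Theorem \ref{thm:main}(iii). If $x$ is constant and $y$ is uniform, then $R=(m-1)/m$, and always abstaining gives equality.
\end{proof}

\begin{remark}{\bf\emph{(Relation to earlier bounds)}}
The reduction in \cite{tramer}, followed by a union bound, gives Corollary \ref{cor:half} for deterministic classifiers with constant $1$. The corollary itself uses only one supporting line of $\Psi_p$. Note also that the bound in Theorem \ref{thm:main}(i) already holds for one fixed perturbed distribution, as in the model of \cite{source}, whereas the matching classifiers withstand all attacks.\oprocend
\end{remark}

We now turn to the design problem of \cite{source}, in which the boundaries are given. For a Borel map $b:\real^d\to\{1,\dots,m\}$, let $\mc C_b$ be the set of classifiers with $q_k(x)=0$ whenever $k\neq b(x)$. Such a classifier either answers $b(x)$ or abstains. We make no assumption on the shape or location of the abstain region.

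\begin{theorem}{\bf\emph{(Optimal abstain regions for fixed boundaries)}}\label{thm:fixed}
Apply Lemma \ref{lem:dec} to the restriction $\nu$ of $\mu$ to $\{y=b(x)\}$, and set $p_b=\1\{y=b(x)\}/(1+u)$. For $\Prob[y\neq b(x)]\leq\zeta\leq1$,
\begin{align*}
\min\{\eadv(q):q\in\mc C_b,\ \enom(q)\leq\zeta\}=\Psi_{p_b}(\zeta).
\end{align*}
The minimum is attained by $q_k(x)=\varphi(p_b(x,k))$, where $\varphi$ is any threshold function of level $\zeta$ for $p_b$. If $y=b(x)$ almost surely, then $p_b=p$ a.e., and $\eadv^*=\Psi_p$ on all of $[0,1]$.
\end{theorem}

\begin{proof}
Since $u$ is $\nu$-integrable, $\Prob[p_b=0]=\Prob[y\neq b(x)]$ and $\Psi_{p_b}$ is well defined. For $q\in\mc C_b$, the function $q_y(x)$ vanishes a.e.\ on $\{p_b=0\}$. Hence \eqref{eq:attack} and \eqref{eq:np} give $\eadv(q)\geq\Psi_{p_b}(\enom(q))$, which proves the lower bound.

The stated classifier lies in $\mc C_b$ and has nominal error $\zeta$. Let $x'=x+\delta$ with $\delta\in\Delta$. If $b(x')=y$, then $\ell_q(x',y)=0$. Otherwise $(x,y)$ and $(x',b(x'))$ are in conflict, and (a) gives
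\begin{align*}
\ell_q(x',y)=\varphi\big(p_b(x',b(x'))\big)\leq\varphi\Big(\frac1{1+v(x,y)}\Big).
\end{align*}
By \eqref{eq:push} and \eqref{eq:np}, $\eadv(q)\leq\Psi_{p_b}(\zeta)$.

If $y=b(x)$ almost surely, then $\nu=\mu$, and the proof of Theorem \ref{thm:main} shows that $p=1/(1+u)=p_b$ a.e. The bound in Theorem \ref{thm:main}(i) is then attained for every $\zeta$.
\end{proof}

These classifiers randomize only on one level set of $p_b$, in order to meet the budget $\zeta$ exactly. We next compare fixed and free boundaries. Let $\eta_k(x)=\Prob[y=k\,|\,x]$, and call $b$ a \emph{Bayes rule} if $b(x)$ maximizes $\eta_k(x)$ over $k$ almost surely.

\begin{theorem}{\bf\emph{(Gain from tuning the boundaries)}}\label{thm:gain}
For every Bayes rule $b$ and every $t\in(0,1)$,
\begin{align*}
V(t)\leq\inf_{q\in\mc C_b}J_t(q)\leq(2-t)\,V(t).
\end{align*}
For each $t$, the factor $2-t$ is optimal, even for $d=1$ and $m=2$.
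\end{theorem}

\begin{proof}
The first inequality is immediate. Given any classifier $q$, define $q'\in\mc C_b$ by $q'_k=q_k\1\{b=k\}$. Then $\eadv(q')\leq\eadv(q)$. For $k\neq b(x)$ we have $\eta_k\leq\eta_{b(x)}\leq1-\eta_k$, and so
\begin{align*}
\enom(q')-\enom(q)&=\E\sum_{k\neq b(x)}\eta_kq_k\\
&\leq\E\sum_k(1-\eta_k)q_k=\E[\ell_q].
\end{align*}
Now $\E[\ell_q]\leq\min\{\enom(q),\eadv(q)\}\leq J_t(q)$. Hence $J_t(q')\leq J_t(q)+(1-t)J_t(q)$.

For sharpness, let $\Delta=[-1,1]$ and $h,W>0$. Give the points $(0,1)$, $(0,2)$, $(1,2)$ of $\mc Z$ the masses $1+h$, $1$, $W$. We omit the normalization, which does not affect ratios. Always answering $2$ costs $1+h$. A Bayes rule has $b(0)=1$ and $b(1)=2$. A classifier in $\mc C_b$ with $a_0=q_1(0)$ and $a_1=q_2(1)$ costs at least
\begin{multline*}
(1-t)\big[(1+h)(1-a_0)+1+W(1-a_1)\big]\\
+t\big[(1+h)a_1+Wa_0\big].
\end{multline*}
For large $W$ this is smallest at $(a_0,a_1)=(0,1)$, where it equals $2-t+h$. Let $h\to0$.
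\end{proof}

The following example solves \eqref{eq:program} explicitly.

\begin{example}{\bf\emph{(Optimal abstaining for Gaussian distributions)}}
Let classes $1$ and $2$ be equally likely, with laws $N(\xi,\Sigma)$ and $N(-\xi,\Sigma)$, where $\Sigma\succ0$. Let $\Delta$ be convex with $2\xi\notin\Delta$. Following \cite{bhagoji19}, let $\delta^*$ minimize $(2\xi-\delta)^\tr\Sigma^{-1}(2\xi-\delta)$ over $\Delta$, and denote the minimum by $s^2$, with $s>0$. Put $w=\Sigma^{-1}(2\xi-\delta^*)/s$ and $\rho=w^\tr\delta^*$. Then $w^\tr\Sigma w=1$ and $2w^\tr\xi-\rho=s$, and first-order optimality gives $|w^\tr\delta|\leq\rho$ on $\Delta$. Define $p=1/(1+u)$, where
\begin{align*}
u(x,1)=e^{s(\rho/2-w^\tr x)},\quad u(x,2)=e^{s(\rho/2+w^\tr x)}.
\end{align*}
On $\mc E$ we have $u(z)u(z')\geq1$, so $p$ is feasible. Pair $(x,2)$ with $(x+\delta^*,1)$, and $(x,1)$ with $(x-\delta^*,2)$. This turns $\mu$ into a measure $\pi$ on $\mc E$ with $\pi_1=\mu$ and $d\pi_2=u\,d\mu$. By Step 2 in the proof of Theorem \ref{thm:main}, $p$ solves \eqref{eq:program}.

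Thus $q^t$ abstains on the slab $|w^\tr x|\leq\gamma$, where $\gamma=\rho/2+s^{-1}\log\frac t{1-t}$. With $\Phi$ the standard normal distribution function, its errors are $\enom=\Phi(\gamma-w^\tr\xi)$ and $\eadv=\Phi(\rho-\gamma-w^\tr\xi)$. Consequently,
\begin{align*}
\eadv^*(\zeta)=\Phi\big(-s-\Phi^{-1}(\zeta)\big),\quad\Phi(-s/2)\leq\zeta<1 .
\end{align*}
The Bayes boundary has normal $\Sigma^{-1}\xi$. If $\delta^*$ is not parallel to $\xi$, this boundary is not parallel to the slab. By \eqref{eq:stab}, no abstain region then makes it optimal for any $t\in[1/2,1)$.\oprocend
\end{example}

\section{Tradeoff when nominal errors cost more}\label{sec:low}

For noisy labels and free boundaries, the range $t<1/2$ remains. We cover it with a less explicit formula, by adapting the minimax approach used without abstaining in \cite{pydi,frank,trillos}. For an attack $\tilde\mu$, let $f_k$ and $\tilde f_k$ be the densities of $\mu(\cdot\times\{k\})$ and $\tilde\mu(\cdot\times\{k\})$ with respect to the sum $\sigma$ of these $2m$ measures. Write $[a]_+=\max\{a,0\}$.

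\begin{theorem}{\bf\emph{(Optimal cost for every weight)}}\label{thm:minimax}
For every $t\in(0,1)$ we have $V(t)=\max_{\tilde\mu\in\mc A}D_t(\tilde\mu)$, where
\begin{align*}
D_t(\tilde\mu)=1-t-\int\max_k\Big[(1-t)f_k-t\sum_{j\neq k}\tilde f_j\Big]_+d\sigma .
\end{align*}
If $m=2$, the infimum of $J_t$ over deterministic classifiers is also $V(t)$.
\end{theorem}

\begin{proof}
Let $L(q,\tilde\mu)=(1-t)\enom(q)+t\,\eadv(q,\tilde\mu)$. Pointwise minimization gives $\min_qL(q,\tilde\mu)=D_t(\tilde\mu)$, so $V(t)\geq D_t(\tilde\mu)$.

Continuous classifiers are dense among all classifiers in $L^1(\sigma)$: approximate $q$ by a continuous map, and project its values onto the convex set $\{a\in[0,1]^m:\sum_ka_k\leq1\}$. The infimum of $L(\cdot,\tilde\mu)$ over continuous classifiers is therefore still $D_t(\tilde\mu)$.

The laws on $\mc Z\times\Delta$ with first marginal $\mu$ form a convex, tight, and weakly closed set. Its image $\mc A$ is thus convex and weakly compact. On continuous classifiers, with the uniform norm, $L$ is affine and continuous in each argument. Sion's minimax theorem \cite{sion} allows the infimum and maximum of such a function to be exchanged when both domains are convex and the domain of the maximum is compact. Hence
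\begin{align*}
V(t)\leq\inf_{q\text{ continuous}}\max_{\tilde\mu\in\mc A}L(q,\tilde\mu)=\max_{\tilde\mu\in\mc A}D_t(\tilde\mu).
\end{align*}

Now let $m=2$ and $\theta\in(0,1)$. Given $q$, answer $1$ where $q_1>\theta$, answer $2$ where $q_2>1-\theta$, and abstain elsewhere. The first two sets are disjoint because $q_1+q_2\leq1$. By \eqref{eq:sup} and Fubini's theorem, the two errors of this classifier, averaged over uniform $\theta$, equal those of $q$. Some $\theta$ therefore has cost at most $J_t(q)$.
\end{proof}

The function $\eadv^*$ is convex and nonincreasing, since $\enom$ is affine and $\eadv$ is convex in $q$. For every $\zeta$ above the Bayes error, it is thus determined by $V$ through
\begin{align*}
\eadv^*(\zeta)=\sup_{0<t<1}\frac{V(t)-(1-t)\zeta}{t}.
\end{align*}
Our last result shows that the restriction $t\geq1/2$ in Theorem \ref{thm:main} cannot be relaxed.

\begin{theorem}{\bf\emph{(Sharp transition at equal weights)}}\label{thm:sharp}
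Fix a rational $t\in(0,1)$, and consider distributions with finitely many atoms and rational masses.
\begin{itemize}
\item[(i)] If $t\geq1/2$, a deterministic classifier of cost $V(t)$ can be computed from the list of conflicting atoms by one minimum cut, for any $d$ and $m$.
\item[(ii)] Let $t<1/2$, $d=2$, $m=3$, and let $\Delta$ be the Euclidean unit disk. Then minimizing $J_t$ over deterministic classifiers is NP-hard. Moreover, for some distributions this minimum is strictly larger than $V(t)$.
\end{itemize}
\end{theorem}

\begin{proof}
Given a deterministic classifier, call an atom $(x,y)$ \emph{correct} if the answer at $x$ is $y$, and \emph{exposed} if a label other than $y$ is returned somewhere in $x+\Delta$. Per unit mass, an atom costs $1-t$ if it is not correct, and a further $t$ if it is exposed.

(i) Let $\lambda=(1-t)/t\leq1$. Among the pairs $(C,T)$ of sets of atoms such that $T$ contains every atom in conflict with $C$, minimize $\mu(T)+\lambda(1-\mu(C))$. This is a weighted vertex cover problem in a bipartite graph, which one minimum cut solves. The correct and the exposed atoms of any deterministic classifier form such a pair, of value $J_t/t$. By Theorem \ref{thm:main}(iii), the minimum is at most $V(t)/t$.

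If $(C,T)$ is optimal, then $(C\setminus T,T\setminus C)$ is admissible by the symmetry of $\mc E$. Its value differs by $(\lambda-1)\mu(C\cap T)\leq0$. Its two sets are disjoint, so no two atoms of $C\setminus T$ are in conflict. Answer $y$ at $x$ for each $(x,y)\in C\setminus T$, and abstain elsewhere. Only atoms of $T\setminus C$ are exposed, so the cost is at most $V(t)$.

(ii) We use a grid construction in the manner of \cite{ccj}. Computing the vertex cover number $\tau(G_0)$ of a planar graph $G_0$ of maximum degree three is NP-hard \cite{gj}. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its vertices at lattice points and its edges as internally disjoint lattice paths \cite{valiant,tt}. Scale the drawing by $8$. On each path choose one scaled unit segment, with local coordinates $(0,0),\dots,(8,0)$, and replace its point $(4,0)$ by $(3,1),(4,1),(5,1)$. Every path now has length at least $10$ and congruent to $2$ modulo $8$. Two distinct lattice points of the drawing are within distance one only if they are consecutive on a path.

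Regard the points at even positions along the paths as the vertices $i$ of a graph $G$, and those at odd positions as its edges $e$. Denote their locations by $x_i$ and $x_e$, and their numbers by $n_V$ and $n_E$. The graph $G$ arises from $G_0$ by inserting a positive even number of vertices in each edge. Each inserted pair raises the vertex cover number by exactly one \cite{poljak}, so $\tau(G)$ determines $\tau(G_0)$. Color the original vertices with $3$, and the inserted ones alternately with $1$ and $2$. This is a proper coloring $c$ of $G$.

Fix an integer $W$ with $W\min\{t,1-2t\}\geq1$. Put mass $1$ on $(x_i,c(i))$ for each vertex $i$. For each edge $e=ij$, put mass $W$ on both $(x_e,c(i))$ and $(x_e,c(j))$. Normalize by the total mass $N=2Wn_E+n_V$. We claim that
\begin{align}\label{eq:vc}
\min_{q\text{ deterministic}}NJ_t(q)=Wn_E+\tau(G).
\end{align}

Call an edge \emph{tight} if one of its two atoms is correct and not exposed, and \emph{loose} otherwise. When one atom of an edge is correct, the other is exposed and not correct. Hence the atoms of a tight edge cost $W$ in total. Those of a loose edge cost $(1+t)W$ if one is correct, and at least $2(1-t)W$ if neither is. In both cases they cost at least $W+1$.

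Suppose that $e=ij$ is tight, with answer $c(i)$ at $x_e$. Then the atom of $j$ is exposed. It is also not correct, since the answer $c(j)$ at $x_j$ would expose $(x_e,c(i))$. So it costs $1$. The vertices of cost $1$, together with one endpoint of each loose edge, therefore cover $G$. This proves the lower bound in \eqref{eq:vc}.

Conversely, let $I$ be an independent set of size $n_V-\tau(G)$. Answer $c(i)$ at $x_i$ for $i\in I$. At $x_e$, answer the color of the endpoint in $I$ if there is one, and the color of either endpoint otherwise. Abstain elsewhere. All edges are tight, the vertices in $I$ cost nothing, and the other vertices cost at most $1$ each. This proves \eqref{eq:vc}, and NP-hardness follows.

Finally, let $G_0$ be a triangle. Then $G$ is an odd cycle, so $\tau(G)>n_V/2$, and by \eqref{eq:vc} the deterministic minimum of $J_t$ exceeds $1/2$. Set $q_y(x)=1/2$ when $(x,y)$ is an atom, and $q_y(x)=0$ otherwise. This classifier has $\enom(q)=1/2$. At any point within distance one of an atom, at most one label other than that of the atom has positive probability. Hence $\eadv(q)\leq1/2$, and $V(t)\leq1/2$.
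\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

We have determined the optimal tradeoff between the nominal and adversarial errors of classifiers that may abstain. When adversarial errors weigh at least as much as nominal ones, it is traced by thresholding the robust posterior, for any number of classes. For fixed boundaries or noiseless labels, thresholding one score is optimal over the whole range. In the remaining case our description is only variational, and Theorem \ref{thm:sharp} shows that deterministic thresholding cannot extend to it. All our results assume that the distribution is known. It remains open how many samples are needed to estimate the robust posterior, and how closely a restricted model, such as a neural network of given size, can approach the curve $\Psi_p$.

\begin{thebibliography}{99}

\bibitem{szegedy} C. Szegedy et al., ``Intriguing properties of neural networks,'' in \emph{ICLR}, 2014.

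\bibitem{source} A. A. Al Makdah, V. Katewa, and F. Pasqualetti, ``Robust adversarial classification via abstaining,'' in \emph{IEEE Conf. on Decision and Control}, pp. 763--768, 2021. arXiv:2104.02334.

\bibitem{chow} C. K. Chow, ``On optimum recognition error and reject tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol. 16, 1970.

\bibitem{laidlaw} C. Laidlaw and S. Feizi, ``Playing it safe: Adversarial robustness with an abstain option,'' arXiv preprint, 2019.

\bibitem{balcan} M.-F. Balcan, A. Blum, D. Sharma, and H. Zhang, ``An analysis of robustness of non-Lipschitz networks,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.

\bibitem{tramer} F. Tram\`er, ``Detecting adversarial examples is (nearly) as hard as classifying them,'' in \emph{ICML}, 2022.

\bibitem{chen} J. Chen, J. Raghuram, J. Choi, X. Wu, Y. Liang, and S. Jha, ``Stratified adversarial robustness with rejection,'' in \emph{ICML}, 2023.

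\bibitem{bhagoji19} A. N. Bhagoji, D. Cullina, and P. Mittal, ``Lower bounds on adversarial robustness from optimal transport,'' in \emph{NeurIPS}, 2019.

\bibitem{pydi} M. S. Pydi and V. Jog, ``The many faces of adversarial risk,'' arXiv:2201.08956, 2022.

\bibitem{frank} N. S. Frank and J. Niles-Weed, ``Existence and minimax theorems for adversarial surrogate risks in binary classification,'' arXiv:2206.09098, 2022.

\bibitem{dai} S. Dai et al., ``Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker,'' in \emph{NeurIPS}, 2023.

\bibitem{trillos} N. Garc\'ia Trillos, M. Jacobs, and J. Kim, ``The multimarginal optimal transport formulation of adversarial multiclass classification,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.

\bibitem{gnecco} L. Gnecco Heredia, M. Sammut, M. S. Pydi, R. Pinot, B. Negrevergne, and Y. Chevaleyre, ``Unveiling the role of randomization in multiclass adversarial classification: Insights from graph theory,'' in \emph{AISTATS}, 2025.

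\bibitem{zhang} Y. Zhang, Y. Zhu, Y. Yang, and P. He, ``Countable conflict hypergraphs characterize hidden-seed randomized multiclass robustness,'' arXiv:2612.11274, 2026.

\bibitem{yang} Y.-Y. Yang, C. Rashtchian, Y. Wang, and K. Chaudhuri, ``Robustness for non-parametric classification: A generic attack and defense,'' in \emph{AISTATS}, 2020.

\bibitem{bhagoji21} A. N. Bhagoji, D. Cullina, V. Sehwag, and P. Mittal, ``Lower bounds on cross-entropy loss in the presence of test-time adversaries,'' in \emph{ICML}, 2021.

\bibitem{huber} P. J. Huber and V. Strassen, ``Minimax tests and the Neyman--Pearson lemma for capacities,'' \emph{Ann. Statist.}, vol. 1, 1973.

\bibitem{chan} T-H. H. Chan, ``Universal closest refinement on measurable bipartite relations,'' arXiv:2604.10274, 2026.

\bibitem{nt} G. L. Nemhauser and L. E. Trotter, ``Vertex packings: Structural properties and algorithms,'' \emph{Math. Programming}, vol. 8, 1975.

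\bibitem{bs} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.

\bibitem{hochbaum} D. S. Hochbaum, ``Efficient bounds for the stable set, vertex cover and set packing problems,'' \emph{Discrete Appl. Math.}, vol. 6, 1983.

\bibitem{sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.

\bibitem{ccj} B. N. Clark, C. J. Colbourn, and D. S. Johnson, ``Unit disk graphs,'' \emph{Discrete Math.}, vol. 86, 1990.

\bibitem{gj} M. R. Garey and D. S. Johnson, ``The rectilinear Steiner tree problem is NP-complete,'' \emph{SIAM J. Appl. Math.}, vol. 32, 1977.

\bibitem{valiant} L. G. Valiant, ``Universality considerations in VLSI circuits,'' \emph{IEEE Trans. Computers}, vol. C-30, 1981.

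\bibitem{tt} R. Tamassia and I. G. Tollis, ``Planar grid embedding in linear time,'' \emph{IEEE Trans. Circuits Syst.}, vol. 36, 1989.

\bibitem{poljak} S. Poljak, ``A note on stable sets and colorings of graphs,'' \emph{Comment. Math. Univ. Carolinae}, vol. 15, 1974.

\end{thebibliography}

\end{document}
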